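# The minimax law of the sup-norm error in nonparametric density estimation

Claude

*Autonomous unpublished manuscript*

The limit of the normalized minimax risk in the uniform norm is known for Hölder classes of densities on the unit interval. We find the second term of the risk, of order $\log\log n/\log n$, for every smoothness index $\beta>0$. For every $\beta>1$ we also find the third term and show that the minimax distribution of the error is asymptotically Gumbel. One estimator attains this distribution at all levels. The centring involves the curvature of the optimal recovery kernel, a packing constant for its translates, and the slope of the highest density in the class.

*Keywords:* density estimation; Gumbel law; higher-order minimax risk; optimal recovery; uniform norm risk

## 1. Introduction and main result

Korostelev and Nussbaum (1999) determined the exact constant of the sup-norm minimax risk for Hölder densities, following Korostelev (1993) for regression and Donoho (1994) for white noise. Exact constants were later obtained for testing (Lepski and Tsybakov 2000), anisotropic classes (Bertin 2004) and random design (Gaïffas 2007). These are first-order results. Gumbel limits are known for centred kernel estimators (Bickel and Rosenblatt 1973; Giné *et al.* 2004). They give no lower bound for other estimators, and they omit the bias, which at the minimax bandwidth has the same order as the noise. In this paper we solve the minimax problem on the scale of the Gumbel fluctuations.

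Let $m$ be the largest integer strictly below $\beta$, and put $\gamma=\beta-m$, $q=2\beta+1$. Write
$$[f]=\sup_{x\ne z}|f^{(m)}(x)-f^{(m)}(z)|/|x-z|^\gamma .$$
We observe i.i.d. variables $X_1,\dots,X_n$ with density $f$ in the class $\Sigma=\Sigma(\beta,L)$ of densities on $[0,1]$ with $[f]\le L$. Let $w$ be continuous and increasing, with $w(0)=0$ and a polynomial majorant. Set $\psi_n=(\log n/n)^{\beta/q}$ and
$$r_n=\inf_{\hat f_n}\sup_{f\in\Sigma}\mathrm E_f\,w(\psi_n^{-1}\|\hat f_n-f\|_\infty).$$

Let $H$ be the class of functions $F$ on $\mathbb R$ with $[F]\le1$, and let $g$ minimize $\|g\|_2$ subject to $g\in H$, $g(0)=1$. This function is unique and even, and has compact support (Leonov 1997). For $\beta\le1$ it equals $(1-|t|^\beta)_+$. Let $[-S,S]$ be the smallest interval containing its support, and put
$$g_t=g(\cdot-t),\qquad \lambda=\int g,\qquad V=\|g\|_2^2,\qquad B=\max_{f\in\Sigma}\|f\|_\infty .$$
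The theorem of Korostelev and Nussbaum states that
$$r_n\to w(C),\qquad C=\big(2BL^{1/\beta}/(qV)\big)^{\beta/q}.$$

For $\beta>1$ we need three more constants. The Appendix shows that they are well defined, positive and finite. The first is $D=-f_*'(0)$, where $f_*\in\Sigma$ satisfies $f_*(0)=B$. The second is, with $U=\|g'\|_2^2$,
$$\kappa=1\quad(1<\beta<2),\qquad \kappa=\Big(1-\frac{U}{\lambda|g''(0)|}\Big)^{-1/2}\quad(\beta\ge2).$$
For the third, let $\mathcal G_T$ be the graph on $H$ in which $F$ and $\bar F$ are adjacent if $F-\bar F=\pm2g_x$ for some $x\in[0,T]$. Its components are finite. Let $\rho(T)$ be the supremum of their adjacency eigenvalues, and put
$$\Lambda=\lim_{T\to\infty}\rho(T)/T .$$
For integer $\beta$ we have $\Lambda=1/(2S)$. Finally, define
$$\nu=\frac{6\beta+5}{4\beta+2},\qquad \Gamma=\sqrt{\frac2\pi}\,\frac{\kappa\Lambda B}{D}\Big(\frac{VL^2}{B}\Big)^{1/q},$$
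$$\varepsilon_n(y)=C\psi_n\Big\{1+\frac{\beta}{\log n}\Big(y+\log\Gamma-\nu\log\frac{2\log n}{q}\Big)\Big\}.$$

**Theorem.** *Let $L>0$, and let $w$ be twice continuously differentiable near $C$.*

(i) *For every $\beta>1$ and $y\in\mathbb R$,*
$$\lim_{n\to\infty}\inf_{\hat f_n}\sup_{f\in\Sigma}P_f\big(\|\hat f_n-f\|_\infty>\varepsilon_n(y)\big)=1-\exp(-e^{-y}).$$
*One sequence of estimators attains this limit for all $y$.*

(ii) *For every $\beta>1$, with $\gamma_E$ denoting Euler's constant,*
$$r_n=w(C)+\frac{\beta Cw'(C)}{\log n}\Big(-\nu\log\frac{2\log n}{q}+\log\Gamma+\gamma_E+o(1)\Big).$$

(iii) *For every $\beta>0$,*
$$r_n=w(C)-\nu\beta Cw'(C)\frac{\log\log n}{\log n}+O\Big(\frac1{\log n}\Big).$$

Part (i) gives the smallest half-width of a fixed-width confidence band of any prescribed level, up to $o(\psi_n/\log n)$. For $\beta=2$, the solution of Fuller (1961) gives $S\approx2.715$, $V\approx1.528$ and $\kappa\approx2.09$. For non-integer $\beta$ we have no closed form for $\Lambda$, and for $\beta\le1$ we do not identify the third term.

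Sections 2 and 3 contain the upper and lower bounds. From Korostelev and Nussbaum (1999) we take the kernel, the treatment of the endpoints and the reduction to independent Bayes problems. The conditioning in Lemma 2 is a standard method for Gaussian extremes (Piterbarg 1996), and Lemma 1 is a continuous version of the Collatz–Wielandt formula. Squared eigenfunctions appear as priors in parametric second-order theory (Levit 1980; Bickel 1981).

## 2. Upper asymptotic bound

The letters $c,K$ denote positive constants independent of $n$ and $f$. For $\beta\le1$ we set $\Gamma=1$. Put
$$\varepsilon=\varepsilon_n(0),\qquad h=(\varepsilon/L)^{1/\beta},\qquad N_*=nh\varepsilon^2/B,\qquad p(N)=\frac{e^{-NV/2}}{\sqrt{2\pi NV}} .$$
Then $h^q=BN_*/(nL^2)$ and
$$N_*V/2=q^{-1}\log n+\log\Gamma-\nu\log(2q^{-1}\log n)+o(1).$$
Since $\nu=3/2+1/q$, it follows that
$$p(N_*)\asymp h\log n\quad(\beta>0),\qquad \kappa\Lambda\,\frac{p(N_*)}{h}\,\frac{2B}{DVN_*}\to1\quad(\beta>1).\tag{1}$$

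We measure the error by
$$\Delta=\lambda N_*\big(\|\hat f_n-f\|_\infty/\varepsilon-1\big).$$
By Lemma A.1, $\lambda N_*\sim\beta^{-1}\log n$, so the event in (i) is $\{\Delta>y+o(1)\}$. The loss is $w_n(\Delta)$, where $w_n(z)=w(\psi_n^{-1}\varepsilon(1+z/(\lambda N_*)))$. Taylor's formula and the polynomial majorant give, for some $k_0\ge2$ and all $z\ge-\lambda N_*$,
$$|w_n(z)-w_n(0)-w_n'(0)z|\le K\frac{z^2+z_+^{k_0}}{\log^2n},\qquad w_n'(0)=\frac{\beta Cw'(C)+o(1)}{\log n}.\tag{2}$$
Moreover, $w_n(0)$ equals the right-hand side of (ii) without $\gamma_E$.

For $F\in H$ define
$$d_F(t)=\langle F,g_t\rangle-\lambda F(t)+\lambda-V .$$
By Lemma A.1, $d_F\ge0$. Call $(x,\sigma)\in\mathbb R\times\{\pm1\}$ a *site* of $F$ if $d_{\sigma F}(x)=0$. Sites are the points where the kernel $g/\lambda$ has its largest possible bias. For $\beta>1$ they are at least $2S$ apart (Lemma A.2).

Fix $T>2S+1$ and put $J=[-S,T+S]$. Let $\mathcal X$ be the quotient of $C(J)$ by the polynomials of degree at most $m$.

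**Lemma 1.** *Let $\beta>1$. There is a bounded Lipschitz function $\varphi\ge1$ on $\mathcal X$ such that, for all $F\in H$,*
$$\sum\varphi(F-2\sigma g_x)\le(\rho(T)+1)\varphi(F),\tag{3}$$
*where the sum is over the sites $(x,\sigma)$ of $F$ with $x\in[0,T]$.*

***Proof.*** The image of $H$ in $\mathcal X$ is compact. Let $\mathcal A\varphi$ be the left-hand side of (3) on this image, and zero elsewhere. Sites are separated, and limits of sites are sites. Hence $\mathcal A$ preserves the class of bounded, non-negative, upper semicontinuous functions. It is monotone and commutes with decreasing limits.

Continue functions outside $J$ by their Taylor polynomials at the endpoints, which does not increase $[\,\cdot\,]$. Then $\mathcal A^l1(F)$ is at most $1+T/(2S)$ times the number of walks of length $l-1$ from $F$ in $\mathcal G_T$. The components have bounded size (Lemma A.3), so this is at most $K\rho(T)^{l-1}$. Put $\bar\rho=\rho(T)+1$ and fix $l$ with $\sup\mathcal A^l1<\bar\rho^{\,l}$.

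Starting from $\varphi_0=1$, choose bounded Lipschitz functions $\varphi_j\ge\mathcal A\varphi_{j-1}$, $1\le j<l$, with $\sup\mathcal A^{l-j}\varphi_j<\bar\rho^{\,l}$. This is possible because $\mathcal A\varphi_{j-1}$ is a decreasing limit of bounded Lipschitz functions, and suprema over a compact set commute with decreasing limits of upper semicontinuous functions. The function $\varphi=\sum_{j<l}\bar\rho^{-j}\varphi_j$ satisfies $\mathcal A\varphi\le\bar\rho(\varphi-1)+\bar\rho$. □

For integer $\beta\ge2$, the choice $\varphi\equiv1$ satisfies (3) by Lemma A.3, and the estimator below is an ordinary kernel estimator. We also take $\varphi\equiv1$ for $\beta\le1$.

Consider first the Gaussian observations $Y(k)=\langle F,k\rangle+N^{-1/2}W(k)$, where $W$ is white noise and $N_*\le N\le\infty$. Fix a smooth kernel $k^\circ$ supported in $[0,1]$, with integral one and vanishing moments of orders $1,\dots,m$. For $0<\vartheta\le1$, the pilot estimator
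$$\tilde F(t)=Y\big(\vartheta^{-1}k^\circ((\cdot-t)/\vartheta)\big)$$
has bias at most $K\vartheta^\beta$. For $t\in[0,T]$ define
$$\hat F(t)=\frac1\lambda\Big(Y(g_t)+\frac{\omega(t)}{N_*}\Big),\qquad \omega(t)=\log\frac{\varphi(\tilde F+g_t)}{\varphi(\tilde F-g_t)} .\tag{4}$$
The function $\omega$ is bounded by a constant. Let $P(y)$ be the probability that $\sup_{[0,T]}|\hat F-F|>1+y/(\lambda N_*)$.

**Lemma 2.** *Fix $\eta>0$, and let $\vartheta$ be sufficiently small, depending on $T$ and $\eta$. The following hold uniformly in $F\in H$ as $n\to\infty$.*

(a) *For $\beta>0$, fixed $y_0$, all $y\ge-y_0$ and all $N\ge N_*$,*
$$P(y)\le Kp(N_*)\exp\{-y-V(N-N_*)/4\}.$$

(b) *For $\beta>1$, fixed $y$ and bounded $N-N_*$,*
$$P(y)\le\big(\kappa(\rho(T)+1)e^{\eta-y}+o(1)\big)p(N).$$

***Proof.*** The case $N=\infty$ is trivial. We treat errors with $\hat F<F$; the others are symmetric and correspond to sites with $\sigma=-1$. With $Z(t)=-W(g_t)$, such an error at $t$ means that
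$$\sqrt N Z(t)>NV+Nd_F(t)+(N/N_*)(y+\omega(t)).\tag{5}$$

*Proof of* (a). Let $\beta>1$. Cover $[0,T]$ by cells $I=[t_0,t_0+N^{-1/2}]$. On a cell write
$$Z(t)=r(t-t_0)Z(t_0)+Z^\circ(t),\qquad r(t)=\frac{\langle g,g_t\rangle}V=1-\frac{Ut^2}{2V}+o(t^2).$$
The process $Z^\circ$ is independent of $\zeta=\sqrt NZ(t_0)-NV$, whose density is at most $p(N)e^{-\zeta}$. Its derivative has variance at most $U$. By Jensen's inequality, every exponential moment of
$$M=\sqrt N\sup_I|Z^\circ|\le\sqrt N\int_I|(Z^{\circ})'|$$
is bounded. On $I$ we have $\sqrt NZ\le(NV+\zeta)_++M$. Hence, for all real $z$,
$$P\big(\sup_I\sqrt NZ>NV+z\big)\le\big(p(N)+e^{-NV}\big)e^{-z}\,\mathrm Ee^M\le Kp(N)e^{-z}.\tag{6}$$

For large $n$ we have $(N/N_*)(y+\omega)\ge y-K-V(N-N_*)/4$. Also $p(N)\le p(N_*)e^{-V(N-N_*)/2}$. So it suffices to bound
$$\sum_I\exp(-N\min_Id_F)\tag{7}$$
along an arbitrary sequence $F=F_N$.

Adding a polynomial of degree at most $m$ to $F$ changes neither $d_F$ nor $\hat F-F$. Passing to a subsequence, we may therefore assume that $F_N\to F_\infty\in H$ locally uniformly. Away from the finitely many zeros of $d_{F_\infty}$ in $[0,T]$, the cells contribute $O(\sqrt Ne^{-cN})$. Near such a zero $x$, Lemma A.4 gives points $t_N\to x$ with
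$$d_{F_N}(t)\ge b'(t-t_N)^2/2 .\tag{8}$$
Here $b'$ is any number in $(0,b)$, where $b\in(0,\infty]$ satisfies $\kappa^2=1+U/b$. Thus (7) is bounded.

For $\beta\le1$ use cells of length $1/N$. Since $\|g_s-g_t\|_2^2\le2|s-t|$, the inequalities of Dudley and Borell bound $\mathrm Ee^M$, and (6) holds again. We have
$$d_F(s)=\int g(z-s)\big(F(z)-F(s)+|z-s|^\beta\big)\,dz .$$
Let $0<t-s\le1/4$. If $F(t)\ge F(s)$, the bracket is at least $(z-s)^\beta-(z-t)^\beta\ge\beta(t-s)$ for $z-s\in[1/2,3/4]$. The opposite case is symmetric. So $d_F(s)+d_F(t)\ge c|t-s|$, which bounds (7).

*Proof of* (b). Keep the subsequence. By (6) and (8), errors outside the intervals $|t-t_N|\le R/\sqrt N$ contribute an amount to $\limsup P(y)/p(N)$ which tends to zero as $R\to\infty$.

Consider one such interval, take $t_0=t_N$, and condition on $\zeta$. Then $Y$ has mean $F_N-(1+\zeta/(NV))g_{t_N}$. For fixed $\zeta$, the pilot is therefore within $K\vartheta^\beta+o_P(1)$ of $F_\infty-g_x$ on $J$. If $\vartheta$ is small, then with conditional probability tending to one,
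$$\omega(t)\ge\omega_x-\eta\ \text{ on the interval},\qquad \omega_x=\log\frac{\varphi(F_\infty)}{\varphi(F_\infty-2g_x)} .$$
Also, uniformly in $|s|\le R$,
$$\sqrt NZ(t_N+s/\sqrt N)-NV=\zeta+\xi s-Us^2/2+o_P(1),$$
where $\xi=Z'(t_N)\sim\mathcal N(0,U)$ is independent of $\zeta$. By (5) and (8), the upper limit of the conditional error probability is at most
$$P\Big(\frac{\xi^2}{2(U+b')}\ge y+\omega_x-\eta-\zeta\Big).$$

For $\zeta\ge-NV$ the conditional probability is at most $\min(1,Ke^{2\zeta})$, by the exponential moments of $M$ on the present interval. The range $\zeta<-NV$ contributes $O(e^{-NV})$. We may thus integrate against $p(N)e^{-\zeta}d\zeta$ and apply Fatou's lemma. The site contributes at most
$$e^{\eta-y-\omega_x}\,\mathrm E\exp\frac{\xi^2}{2(U+b')}=e^{\eta-y-\omega_x}(1+U/b')^{1/2}$$
to $\limsup P(y)/p(N)$. Let $b'\uparrow b$, sum over the sites of both signs, and use (3). □

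Return to densities. The function $F=f(h\,\cdot)/\varepsilon$ on $[0,1/h]$ extends to an element of $H$. Put $Y_n(k)=(nh\varepsilon)^{-1}\sum_ik(X_i/h)$.

**Lemma 3.** *Fix $A>0$. Take at most $n$ points $t_j\in[0,1/h]$, and put $N_j=nh\varepsilon^2/f(ht_j)$. The sample can be coupled with a white noise $W$ so that, outside an event of probability $O(n^{-A})$,*
$$|Y_n(k)-\langle F,k\rangle-N_j^{-1/2}W(k)|\le n^{-c}\,\mathrm{TV}(k)$$
*for all $j$ and all continuous $k$ of finite total variation $\mathrm{TV}(k)$ supported in $[0,1/h]\cap[t_j-3T,t_j+3T]$. This is uniform in $f\in\Sigma$. It also holds for a Poisson process of intensity $nf$, with $f$ uniformly bounded and Lipschitz.*

***Proof.*** Let $\Phi(x)=\int_0^xf$. By Komlós *et al.* (1975), there is a Brownian motion $W_0$ such that the number of observations in $[0,x]$ is
$$n\Phi(x)+\sqrt n\,\{W_0(\Phi(x))-\Phi(x)W_0(1)\}+O(\log n),$$
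uniformly in $x$ and outside an event of probability $O(n^{-A})$. Their theorem for partial sums gives the same for the Poisson process, without the term containing $W_0(1)$.

Write $W_0(\Phi(ht))=\sqrt h\int_0^t\sqrt{f(hz)}\,dW(z)$. Within $3T$ of $t_j$, the martingale $\int(\sqrt{f(hz)}-\sqrt{f(ht_j)})\,dW(z)$ has quadratic variation $O(h^{\beta\wedge1})$. So all these martingales are $O((h^{\beta\wedge1}\log n)^{1/2})$, and $W_0(1)=O(\sqrt{\log n})$, with the required probability. Integration by parts bounds the difference in the lemma by $K(\varepsilon+h^{(\beta\wedge1)/2})\mathrm{TV}(k)$. □

***Proof of Theorem: upper risk bound.*** Apply a translate of (4), with $Y_n$ in place of $Y$, on each block $[jT,(j+1)T]$ with $1\le j\le(Th)^{-1}-2$. On the two remaining end intervals use the pilot, reflected at the right end, with $\vartheta$ so small that its bias is at most $1/4$. Let $f_n^*(x)$ be $\varepsilon\hat F(x/h)$ truncated to $[0,B]$. Truncation does not increase the error.

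Use Lemma 3 with the points $t_j=jT$ and the two endpoints. Since $\log\varphi$ is Lipschitz, passing to Gaussian observations changes the normalized error by $o(1)$, outside an event of probability $O(n^{-A})$. By Borell's inequality, the end intervals contribute at most $Ke^{-cN_*-cy}$ to $P_f(\Delta>y)$ for $y\ge-y_0$.

Let $P_j(y)$ be the error probability of block $j$. We have $N_j-N_*\ge N_*(B-f(ht_j))/B$. Comparing the sum with an integral and using Lemma A.5, we get for fixed $a>0$ and $\beta>1$
$$\sum_je^{-a(N_j-N_*)}\le\frac{(1+o(1))B}{Th\,aDN_*}.\tag{9}$$
For $\beta\le1$ the sum is $O(1/(hN_*))$. By (1) and Lemma 2(a),
$$P_f(\Delta>y)\le Ke^{-cy}+O(n^{-A}),\qquad y\ge0 .$$
Since $\Delta$ is bounded by a power of $n$ and $A$ is arbitrary, all moments of $\Delta_+$ are bounded. Now (2) gives the upper bound in (iii).

Let $\beta>1$. Apply Lemma 2(b) to the blocks with $N_j-N_*\le A_1$. By Lemma 2(a) and (9) with $a=V/8$, the other blocks contribute $O(e^{-VA_1/8})$. Letting $A_1\to\infty$, we obtain from (1) and (9)
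$$\limsup_n\sup_f\sum_jP_j(y)\le e^{\eta-y}\,\frac{\rho(T)+1}{\Lambda T}\le e^{2\eta-y}$$
if $T$ is large.

Each Gaussian block event is independent of the family of non-adjacent ones, and $\max_jP_j(y)\to0$. The Lovász local lemma (Alon and Spencer 2000, Lemma 5.1.1) states that if $P_j\le x_j(1-x_{j-1})(1-x_{j+1})$ with $0\le x_j<1$, then no event occurs with probability at least $\prod(1-x_j)$. We can take $x_j=(1+o(1))P_j$. Hence
$$\limsup_n\sup_fP_f(\Delta>y)\le1-\exp(-e^{2\eta-y})\qquad\text{for all }y .$$
A diagonal choice $\eta=\eta_n\to0$ over rational $y$, together with monotonicity in $y$, gives the estimator in (i).

For (ii), apply (2) with $z=\max(\Delta,-y_0)$ and use the bounded moments of $\Delta_+$. Then let $y_0\to\infty$ and $\eta\to0$. Since the Gumbel law has mean $\gamma_E$, the upper bound follows. □

## 3. Lower asymptotic bound

We first pass to a Poisson model. Fix $\tau>0$ and consider functions $f_\theta\ge0$ on $[0,1]$ with
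$$[f_\theta]\le L\Big(1+\frac\tau{\log n}\Big),\qquad 1+\frac\tau{\log n}\le I_\theta=\int f_\theta\le1+\frac{3\tau}{\log n}.\tag{10}$$
Then $f_\theta/I_\theta\in\Sigma$. Let $n'$ be the number of points of a Poisson process with intensity $nf_\theta$, and fix $a\in(\beta/q,1/2)$. Outside an event of probability $O(n^{-c})$ we have $|n'/n-I_\theta|\le n^{-a}$, and hence $n'\ge n$.

Apply a given density estimator $\hat f_n$ to $n$ randomly chosen points of the process, and multiply it by $n'/n$. This gives an estimator of $f_\theta$, with error at most $(n'/n)\|\hat f_n-f_\theta/I_\theta\|_\infty+Bn^{-a}$. Call its normalized error $\Delta'$. Under any prior, and uniformly in $y$ bounded from above,
$$P(\Delta\le y)\le P(\Delta'\le y+5\tau/\beta)+O(n^{-c}).\tag{11}$$

Next we choose a background function $f_0$. Let $f_*\in\Sigma$ satisfy $f_*(0)=B$, and put $\delta=R_0/\log n$.

For $\beta>1$, replace $f_*$ on $[0,\delta]$ by its Taylor polynomial of degree $m$ at $\delta$, and add $2\tau/\log n$ on $[0,1]$. The replacement changes $f_*$ by $O(\delta^\beta)$, so
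$$f_0(x)=B-Dx+(2\tau+o(1))/\log n,\qquad 0\le x\le\delta.\tag{12}$$
For $\beta\le1$, take $R_0=1$, $\tau=2B$ and $f_0(x)=f_*((x-\delta)_+)+2\tau/\log n$. In both cases $[f_0]\le L$, and on $[0,\delta]$ the derivative $f_0^{(m)}$ is constant and $f_0=B+O(1/\log n)$.

Our priors are carried by functions
$$f_\theta(x)=f_0(x)+\varepsilon F_1(x/h)+\varepsilon F_2(x/h).$$
Here $F_1$ vanishes beyond $\delta/(4h)$, and $F_2$ is supported in $[\delta/(3h),\delta/(2h)]$. Both will be uniformly bounded together with their $m$th derivatives, with seminorms at most $1+\tau/\log n$.

These conditions imply (10) for large $n$. The perturbations have mass $O(\varepsilon)$, and the distance between the supports of $F_1$ and $F_2$ tends to infinity. For $x\le\delta/2$ and $z\ge\delta$, the increment of $f_\theta^{(m)}$ is at most $L(z-\delta)^\gamma+O(h^\gamma)\le L(z-x)^\gamma$.

The function $F_2$ controls the lower tail of the error.

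**Lemma 4.** *Let $\beta>0$ and $j_n=\lceil\log\log n\rceil$. There is a prior for $F_2$ such that, for every fixed $F_1$, every estimator and large $n$,*
$$P(\Delta'<-j)\le\exp(-ce^j/j^2),\qquad 1\le j\le j_n .$$
*The constant $c$ depends only on $\beta,L,R_0,\tau$.*

***Proof.*** Put $a_j=1-j/(\lambda N_*)$. For each $j\le j_n$ take $\lceil c/(j^2h\log n)\rceil$ translates of $a_jg(\cdot/a_j^{1/\beta})$. Space all their centres $2S+(2\|g^{(m)}\|_\infty)^{1/\gamma}$ apart. For small $c$ they fit into the prescribed interval. Let $F_2$ be their sum with independent uniform signs. Then $[F_2]\le1$.

Consider one bump of level $j$. The two signs give Poisson laws $P_\pm$ on its support, with intensities $n(f_0\pm u)$, say. Let $P_0$ have intensity $n(f_0^2-u^2)^{1/2}$, and let $\ell=\log(dP_+/dP_-)$. Then
$$\int\min(dP_+,dP_-)=\exp\Big\{-n\int\Big(f_0-\sqrt{f_0^2-u^2}\Big)\Big\}\,\mathrm E_0e^{-|\ell|/2}.$$
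By Lemma A.1 the exponent equals
$$-N_*Va_j^{q/\beta}/2+O(1)=-N_*V/2+j+O(1).$$
Under $P_0$, the variable $\ell$ is a shifted compound Poisson variable with jumps $O(\varepsilon)$, mean $O(nh\varepsilon^3)=o(1)$ and variance of order $N_*$. The Berry–Esseen error is $O(\varepsilon N_*^{-1/2})$, so $P_0(|\ell|\le1)\ge cN_*^{-1/2}$. The Bayes error for the sign is therefore at least $cp(N_*)e^j$.

If $\Delta'<-j$, the values of the estimator at the centres give all signs of level $j$ correctly. These testing problems are independent, so their Bayes success probabilities multiply. The claim follows from (1). □

From now until the proof of the Theorem, let $\beta>1$. Fix $\eta\in(0,1)$ and divide the line into blocks of length $T_1=T+2S+2+\eta T$.

**Lemma 5.** *Fix $R>0$ and let $T$ be sufficiently large. There is a periodic function $G$, and in each block $i$ there are*

- *disjoint intervals $x_{ij}+[-S,S]$, $j=1,\dots,l$;*
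- *a smooth function $\chi_i$, supported in the block and equal to one near these intervals;*
- *a connected subset $\mathcal V_i$ of the cube $\{\pm1\}^l$, with largest adjacency eigenvalue at least $\rho(T)-1$.*

*These objects repeat with period two in $i$. For large $n$, all functions*
$$G_\theta(t)=G(t)+\sum_i\Big\{\frac{v_i}{N_*}\chi_i(t)+\sum_{j=1}^l\sigma_{ij}\,g\Big(t-x_{ij}-\frac{s_{ij}}{\sqrt{N_*}}\Big)\Big\}$$
*with $\sigma_i\in\mathcal V_i$ and $|s_{ij}|,|v_i|\le R$ satisfy $[G_\theta]\le1+\tau/(2\log n)$.*

***Proof.*** Choose a component of $\mathcal G_T$ with largest eigenvalue at least $\rho(T)-1$. By Lemma A.3, it consists of functions $F_\sigma=G_0+\sum_j\sigma_jg_{x_j}$, $\sigma\in\mathcal V$, where $u=G_0^{(m)}$ is constant on each interval $x_j+[-S,S]$.

Restrict $u$ to $J$. At both ends of each of these intervals insert a piece of length $1/l$ on which $u$ stays constant, and relabel the $x_j$ accordingly. For $|t_j|\le1/l$, the function $u+\sum_j\sigma_jg^{(m)}(\cdot-x_j-t_j)$ is $F_\sigma^{(m)}$ composed with a 1-Lipschitz map. It is therefore $\gamma$-Hölder with constant one.

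Centre a copy of this construction in each block, reflecting every second copy. Reflection replaces $\mathcal V$ by $(-1)^m\mathcal V$. In the gaps between copies, which have length $\eta T$, let $u$ keep the common end value. Choose the parameters of each copy freely.

We check the Hölder condition for two points $z,z'$ which are not in the same gap. A point in a gap can be moved towards the other point, up to the end of the gap, without changing its value. So only points in different copies need attention. Let $z''$ be the point corresponding to $z'$ in the copy containing $z$. Then
$$|z-z''|\le T_1,\qquad |z-z'|\ge|z-z''|+\eta T,$$
and the values at $z'$ and $z''$ differ by at most $2\|g^{(m)}\|_\infty$. For large $T$ the condition follows from
$$|z-z'|^\gamma-|z-z''|^\gamma\ge\gamma\eta T(2T_1)^{\gamma-1}\ge2\|g^{(m)}\|_\infty .$$

The extended function $u$ is periodic. Subtract its mean and take the antiderivative of mean zero $m$ times to obtain $G$. Finally, let $\chi_i$ equal one on copy $i$ and fall to zero over a distance $\eta T/3$ on either side. Then $[\sum v_i\chi_i]\le KR(\eta T)^{-\beta}$, with $K$ depending only on $\beta$. Since $N_*\asymp\log n$, the lemma follows for large $T$. □

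Let $\chi$ be smooth with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Set $F_1(t)=\chi(8ht/\delta)G_\theta(t)$. The derivatives of $G_\theta$ up to order $m$ are bounded, so
$$[F_1]\le[G_\theta]+O((h/\delta)^\gamma)\le1+\tau/\log n .$$

Take the parameters independent between blocks and independent of $F_2$. Within a block, drop the index $i$. Let $s_1,\dots,s_l,v,\sigma$ be independent, with $s_j$ and $v$ uniform on $[-R,R]$. Give $\sigma$ probability $\alpha_\sigma^2$, where $\alpha$ is the positive unit eigenvector of $\mathcal V$.

Consider a block contained in $[0,\delta/(8h)]$, with left endpoint $t_0$, and put $N=nh\varepsilon^2/f_0(ht_0)=N_*+O(1)$. Say that a function *fails* if its uniform distance from $G_\theta$ on the block exceeds $1+y/(\lambda N_*)$.

**Lemma 6.** *Given $\eta$ and $y_0$, there is an $R$, independent of $T$, with the following property. For each $|y|\le y_0+1$ there is a statistic $Q$ of the observations in the block such that every function has posterior probability of failure at least $Q$. For large $n$, uniformly over the blocks,*
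$$\mathrm EQ\ge\kappa(\rho(T)-1)e^{-y-2\eta}p(N).$$

***Proof.*** Put
$$Y(k)=Y_n(k)-\langle f_0(h\,\cdot)/\varepsilon+G,k\rangle,\qquad \zeta_j=NY(g_{x_j}),\qquad \xi_j=-\sqrt N\,Y(g'_{x_j}).$$
For a constant $A_1$, define the disjoint events
$$E_j=\big\{|\xi_j|\le A_1,\ |\zeta_j|<NV/2,\ |\zeta_{j'}|\ge NV/2\text{ for }j'\ne j\big\}.$$
On $E_j$ let $\bar s=\xi_j/(\lambda|g''(0)|)$ if $\beta\ge2$, and $\bar s=0$ otherwise. Let
$$\bar v=(\xi_j\bar s/2+y+\eta)/\lambda .$$
Both are bounded in absolute value by a constant $A_2$ independent of $R$ and $T$.

Take an edge $\{\sigma^+,\sigma^-\}$ of $\mathcal V$ in direction $j$, with $\sigma^\pm_j=\pm1$. For $(s,v)$ with $|s_j|,|v|\le R-A_2$, let $\theta^\pm$ have signs $\sigma^\pm$, with $s_j$ replaced by $s_j\pm\bar s$ and $v$ replaced by $v\pm\bar v$. At the point $x_j+s_j/\sqrt{N_*}$,
$$G_{\theta^+}-G_{\theta^-}=2g\Big(\frac{\bar s}{\sqrt{N_*}}\Big)+\frac{2\bar v}{N_*}=2+\frac{2(y+\eta+o(1))}{\lambda N_*}.$$
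So every function fails for at least one of $\theta^+,\theta^-$.

For given data, the maps $(s,v)\mapsto\theta^\pm$ preserve Lebesgue measure. Distinct edges in direction $j$ have no common vertex. If $\pi$ denotes the posterior density, we may therefore take
$$Q=\sum_j1_{E_j}\sum_{\text{edges in direction }j}\int\min\{\pi(\theta^+),\pi(\theta^-)\}\,ds\,dv .$$

Fix an edge and $(s,v)$. Let $P_0$ be the law of the block observations when $\sigma_j$ and $v$ are replaced by zero. The prior expectation of the integrand, including $1_{E_j}$, equals
$$(2R)^{-l-1}\,\mathrm E_0\Big[1_{E_j}\min_\pm\ \alpha_{\sigma^\pm}^2\frac{dP_{\theta^\pm}}{dP_0}\Big].\tag{13}$$

Under $P_0$ the intensity in the variable $t$ is $nh\bar f$, where $\bar f-f_0(ht_0)$ and $\bar f'$ are $O(h)$ on the block. A perturbation $k=\sigma_jg_{x_j+s_j/\sqrt{N_*}}+v\chi_i/N_*$ has log-likelihood ratio
$$\sum_X\log(1+\varepsilon k/\bar f)(X/h)-nh\varepsilon\int k,$$
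where the sum is over the observed points. The function $f_0(ht_0)\varepsilon^{-1}\log(1+\varepsilon k/\bar f)$ differs from $k$ by $O(h)$ in total variation. By Lemma 3, on $\{|\xi_j|\le A_1\}$ the log-likelihood ratio equals
$$\sqrt NW(k)-\frac N2\|k\|_2^2+o(1)=-\frac{NV}2+\sigma_j(\zeta_j+\xi_js_j-\lambda v)+o(1).$$
This holds uniformly in $\sigma_j,s_j,v$, outside an event of probability $o(N^{-1/2})$. Indeed, the Gaussian remainders in the last step are bounded by constant multiples of $N^{-1/2}|W(\chi_i)|$ and of the average of $|W(g'_{x_j+t}-g'_{x_j})|$ over $|t|\le R/\sqrt{N_*}$. Both are $O(N^{-c})$ in every $L_p$, with $c$ independent of $p$.

Outside another event of probability $o(N^{-1/2})$, the conditions in $E_j$ on $\zeta_{j'}$, $j'\ne j$, hold, and $(\zeta_j,\xi_j)$ is within $o(1)$ of a pair of independent centred normal variables with variances $NV$ and $U$. Substituting $\theta^\pm$ gives
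$$\frac{dP_{\theta^\pm}}{dP_0}=\exp\Big\{-\frac{NV}2\pm(\zeta_j+\xi_js_j-\lambda v)+\frac{\xi_j\bar s}2-y-\eta+o(1)\Big\}.$$

Restrict (13) to a bounded range of $\zeta_j$. There the normal density is $(2\pi NV)^{-1/2}(1+o(1))$, and removing the exceptional events costs $o(p(N))$. Let the range grow after $n\to\infty$, and use
$$\int\min(\alpha_{\sigma^+}^2e^z,\alpha_{\sigma^-}^2e^{-z})\,dz=2\alpha_{\sigma^+}\alpha_{\sigma^-}.$$
The sum of the right-hand side over all edges is the largest eigenvalue of $\mathcal V$. Therefore
$$\liminf\frac{\mathrm EQ}{p(N)}\ge(\rho(T)-1)\Big(1-\frac{A_2}R\Big)^2e^{-y-\eta}\,\mathrm E\big[e^{\xi\bar s/2};\,|\xi|<A_1\big],$$
where $\xi\sim\mathcal N(0,U)$ and $\bar s$ is computed from $\xi$. Since $\mathrm Ee^{\xi\bar s/2}=\kappa$, it remains to take $A_1$ and then $R$ large. □

***Proof of Theorem: lower risk bound.*** We have $\Delta\ge-\lambda N_*$, and the bound of Lemma 4 at $j=j_n$ is smaller than every power of $1/\log n$. Together with (11), this gives
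$$\limsup_n\mathrm E\Delta_-^2\le K_0\tag{14}$$
for every sequence of estimators, where $K_0$ depends only on $\beta,L,R_0,\tau$. Taking $F_1=0$ and $z=\min(\Delta,0)$ in (2) proves the lower bound in (iii).

Let $\beta>1$. Given a small $\eta$, put $\tau=\beta\eta/5$ and choose $R_0$ with $1-e^{-DR_0/(8qB)}\ge e^{-\eta}$. Given $y_0$, choose $R$ by Lemma 6. Then take $T$ so large that Lemma 5 applies and $(\rho(T)-1)/T_1\ge\Lambda e^{-2\eta}$.

Given all observations, the parameters of different blocks are independent. The statistics $Q_i$ are also independent. Hence every estimator, randomized or not, satisfies
$$P(\Delta'\le y)\le\prod_i(1-\mathrm EQ_i)\le\exp\Big(-\sum_i\mathrm EQ_i\Big).$$
By (12), the values $N_i$ of the blocks satisfy
$$\sum_ip(N_i)\ge(1+o(1))\frac{p(N_*)}{T_1h}\int_0^{\delta/8}e^{-N_*VDx/(2B)}dx\ge(e^{-\eta}+o(1))\frac{p(N_*)}{T_1h}\,\frac{2B}{DVN_*}.$$
Combining this with Lemma 6, (1) and (11), we get
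$$\limsup_nP(\Delta\le y)\le\exp(-e^{-y-6\eta}),\qquad|y|\le y_0.\tag{15}$$
Letting $\eta\to0$ proves the lower bound in (i).

The prior in (15) does not depend on $y$, and $K_0$ in (14) does not depend on $y_0$. The part of $\Delta$ below $-y_0$ thus contributes at most $K_0/y_0+o(1)$ in absolute expectation. Apply (2) with $z=\min(\Delta,y_0)$ and integrate (15). Letting $y_0\to\infty$ and then $\eta\to0$ proves the lower bound in (ii). □

## Appendix: Analytic facts

The first lemma is the optimal recovery identity (Donoho 1994). We include its short proof.

**Lemma A.1.** *For $\beta>0$ and $F\in H$ we have $d_F\ge0$. The kernel $g/\lambda$ reproduces polynomials of degree at most $m$. Moreover, $\lambda=qV/(2\beta)$ and $|g|\le1$.*

***Proof.*** By translation, addition of a constant and continuity, it suffices to prove $\langle F,g\rangle\ge V$ when $F(0)=1$ and $[F]<1$. Continue $F$ outside $[-S,S]$ by its Taylor polynomials, and multiply it by the cutoff $\chi(\cdot/R)$. The seminorm grows by $O(R^{-\gamma})$, so for large $R$ the resulting function $F_R$ lies in $H\cap L_2$. Now differentiate $\|g+t(F_R-g)\|_2^2\ge V$ at $t=0+$.

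Applying $d_F\ge0$ to all multiples of a polynomial gives the reproducing property. For $F=t^\beta g(\cdot/t)$, the quantity $d_F(0)$ is minimal at $t=1$, whence $\beta V+V/2-\beta\lambda=0$. If $|g(x)|>1$, then $g(\cdot+x)/g(x)$ would contradict the minimality of $g$. □

For $\beta>1$ we need a representation of $d_F$. Let $r=\beta$ if $\beta$ is an integer, and $r=m$ otherwise. With $\mu(dt)=\lambda\delta_0(dt)-g(t)dt$, define the Peano kernel
$$\mathsf P(z)=\int_{t>z}\frac{(t-z)^{r-1}}{(r-1)!}\,\mu(dt).$$
It vanishes outside $[-S,S]$. Off the origin, $|\mathsf P|$ is even and $\mathsf P^{(r)}=(-1)^{r+1}g$. Taylor's formula gives $d_F(0)=\int(g^{(r)}-F^{(r)})\mathsf P$. By Lemma A.1, $g$ thus maximizes $\int F^{(r)}\mathsf P$ over $H$. For integer $\beta$ this yields
$$d_F(t)=\int\big\{|\mathsf P(z)|-F^{(r)}(z+t)\mathsf P(z)\big\}dz.\tag{16}$$

For non-integer $\beta$ we have $\int\mathsf P=0$. By Kantorovich–Rubinstein duality (Villani 2003, Theorem 1.14), the maximum equals the least cost of transporting $\mathsf P_+$ to $\mathsf P_-$ in the metric $|x-z|^\gamma$. For an optimal plan $\Pi$,
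$$d_F(t)=\int\big\{|x-z|^\gamma-F^{(m)}(x+t)+F^{(m)}(z+t)\big\}\Pi(dx,dz).\tag{17}$$
The integrands in (16) and (17) are non-negative.

The next proof uses the fact that $g$ oscillates infinitely often near $S$. This phenomenon was found by Fuller (1961) for $\beta=2$ and by Zelikin (2002) for functions with a Hölder derivative. We prove the version needed here.

**Lemma A.2.** *Let $\beta>1$. If $(x,\sigma)$ is a site of $F\in H$, then $F-\sigma g_x$ is a polynomial of degree at most $m$ on $x+[-S,S]$. Distinct sites of $F$ are at least $2S$ apart.*

***Proof.*** Suppose that zeros of $\mathsf P$ accumulate at $z\in(0,S)$. By Rolle's theorem, $g(z)=\dots=g^{(m)}(z)=0$. Then $g1_{[-z,z]}\in H$ has a smaller norm than $g$, which is impossible. Zeros cannot accumulate at the origin either, since $g(0)=1$. So the zeros and the origin cut $(-S,S)$ into a locally finite family of open intervals, which we call nodal.

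Let $d_F(0)=0$ and $u=F^{(m)}$. For integer $\beta$, (16) gives $u'=\operatorname{sign}\mathsf P$ on each nodal interval.

For non-integer $\beta$, take a nodal interval $I$ on which $\mathsf P>0$. For every $x\in I$ there is a $z\in[-S,S]\setminus I$ with $(x,z)\in\operatorname{supp}\Pi$. By (17), the function $u(z)+|\cdot-z|^\gamma$ touches $u$ from above at $x$. Hence $u$ is concave on $I$, and
$$u'(x)=\gamma\operatorname{sign}(x-z)|x-z|^{\gamma-1}$$
wherever the derivative exists. Intervals with $\mathsf P<0$ are treated in the same way, and there $u$ is convex.

In both cases $u'$ does not depend on $F$. Since $d_g(0)=0$, continuity shows that $u-g^{(m)}$ is constant on $[-S,S]$. This proves the first assertion. We have also shown that $g^{(m)}$ is monotone on a left neighbourhood of each point of $(-S,S)$, and that it would be monotone on any nodal interval ending at $S$.

We claim that $g^{(m)}$ is not monotone on any left neighbourhood of $S$. Otherwise let $z_0\in[0,S)$ be minimal such that it is monotone on $(z_0,S)$. It vanishes at $S$, but not identically near $S$, so it has no zero in $[z_0,S)$. Repeated integration from $S$ shows the same for $g^{(m-1)},\dots,g$. Since $g'(0)=0$, we have $z_0>0$. Further integration shows that $\mathsf P$ has no zero in $[z_0,S)$. Thus $z_0$ lies inside a nodal interval ending at $S$, which contradicts its minimality.

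If two sites satisfied $x<x'<x+2S$, then $g_x^{(m)}$ and $\pm g_{x'}^{(m)}$ would differ by a constant just to the left of $x+S$. The second function is monotone there and the first is not, a contradiction. Finally, the two signs cannot occur at the same point, because $d_F+d_{-F}=2(\lambda-V)>0$. □

**Lemma A.3.** *Let $\beta>1$. Each component of $\mathcal G_T$ has the form $\{G_0+\sum_{j\le l}\sigma_jg_{x_j}:\sigma\in\mathcal V\}$, where $\mathcal V\subset\{\pm1\}^l$ carries the adjacency of the cube. The points $x_j\in[0,T]$ are at least $2S$ apart, and $G_0^{(m)}$ is constant on each $x_j+[-S,S]$. The limit $\Lambda$ exists and lies in $(0,1/(2S)]$. For integer $\beta$, $\rho(T)$ is the integer part of $1+T/(2S)$.*

***Proof.*** If $F$ and $\bar F=F-2\sigma g_x$ lie in $H$, then $d_{\sigma F}(x)+d_{-\sigma\bar F}(x)=0$. So $(x,\sigma)$ is a site of $F$ and $(x,-\sigma)$ is a site of $\bar F$. All other sites of either function are at least $2S$ from $x$, and are therefore common to both. With Lemma A.2 this describes the components and gives $\rho(T)\le1+T/(2S)$.

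Splitting the edges according to the position of $x$ shows that the non-decreasing function $\rho$ is subadditive. Hence $\Lambda$ exists. All signed sums of translates of $g$ with the spacing of Lemma 4 belong to $H$. For integer $\beta$ the spacing $2S$ is enough. Since the full $l$-cube has eigenvalue $l$, the remaining assertions follow. □

**Lemma A.4.** *Put $b=\infty$ for $1<\beta<2$, and $b=\lambda|g''(0)|-U$ for $\beta\ge2$. Then $b>0$. Suppose that $F_i\to F$ locally uniformly in $H$, that $d_F(x)=0$, and that $0<b'<b$. There are a neighbourhood $O$ of $x$ and points $t_i\to x$ such that $d_{F_i}(t)\ge b'(t-t_i)^2/2$ on $O$ for large $i$.*

***Proof.*** The derivatives of $F_i$ up to order $m$ converge as well. Let $t_i$ minimize $d_{F_i}$ on a small closed interval $O$ around $x$. By Lemma A.2, $t_i\to x$. In particular, $d_{F_i}'(t_i)=0$ for large $i$.

*Case $1<\beta<2$.* Here $\mathsf P(0\pm)=\mp\lambda/2$. Let $s<t$ be close, and let $z$ lie in the middle third of $[s,t]$. Then $\mathsf P(z-t)\ge\lambda/4$ and $\mathsf P(z-s)\le-\lambda/4$. So $z$ sends mass in the plan translated by $t$, and receives mass in the plan translated by $s$. Any respective partners $z_1,z_2$ are at least $(t-s)/3$ away from $z$.

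For every function in $H$, the two integrands in (17) add up to at least
$$|z-z_1|^\gamma+|z-z_2|^\gamma-|z_1-z_2|^\gamma\ge(2-2^\gamma)\big((t-s)/3\big)^\gamma .$$
Integration over $z$ gives $d_{F_i}(s)+d_{F_i}(t)\ge c|t-s|^\beta$. Hence $2d_{F_i}(t)\ge c|t-t_i|^\beta$, which suffices when $O$ is small.

*Case $\beta>2$.* The functions $d_{F_i}''$ converge locally uniformly to the continuous function $d_F''$. By Lemmas A.1 and A.2, $d_F''(x)=d_g''(0)=b$. Apply Taylor's formula at $t_i$.

*Case $\beta=2$.* On $(0,S)$ we have $\mathsf P''=-g$ and $g''=\operatorname{sign}\mathsf P$. Thus $g^2/2+\mathsf P'g'-|\mathsf P|$ is constant, and it vanishes at $S$. This gives $|\mathsf P(0)|=1/2$. Since $g\le1$, it follows that $\mathsf P(0)=-1/2$ and $g''=-1$ near zero.

For small $O$ and large $i$, (16) gives $d_{F_i}(t_i)\ge\frac14\int_O(1+F_i'')$. Almost everywhere on $O$,
$$d_{F_i}''(t)=\lambda-\langle F_i',g_t'\rangle-\lambda(1+F_i''(t))\ge b'-\lambda(1+F_i''(t)).$$
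Integrating twice, we obtain
$$d_{F_i}(t)\ge b'(t-t_i)^2/2+(1-4\lambda|O|)\,d_{F_i}(t_i),$$
and the last term is non-negative for small $O$.

*Positivity of $b$ for $\beta\ge2$.* We have $d_g(t)=bt^2/2+o(t^2)$. For non-integer $\beta$, add (17) at $t$ and $-t$, and pair the value at $x\pm t$ with the value at $z\mp t$. The combined integrand is non-negative, and is at least
$$2|x-z|^\gamma-|x-z+2t|^\gamma-|x-z-2t|^\gamma .$$
The plan gives no mass to the diagonal, so Fatou's lemma yields $b\ge4\gamma(1-\gamma)\int|x-z|^{\gamma-2}d\Pi>0$.

For integer $\beta$, the proof of Lemma A.2 shows that $\mathsf P$ has infinitely many zeros in $(0,S)$. Suppose they are all multiple, and take the closed interval spanned by $l$ consecutive zeros. By Rolle's theorem, $\mathsf P^{(2\beta-1)}=\pm g^{(m)}$ has at least $2l-2\beta+1$ zeros there. But it is strictly monotone on each of the $l-1$ nodal intervals, which is a contradiction for large $l$. So there is a simple zero $z_1$. For small $t>0$, (16) gives
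$$d_g(t)\ge2\int_{z_1-t}^{z_1}|\mathsf P|\sim|\mathsf P'(z_1)|t^2 .$$
Hence $b>0$. □

**Lemma A.5.** *For $\beta>0$ there is an $f_*\in\Sigma$ with $f_*(0)=B$, and $f(x)\le B-c\min(x,1-x)$ for all $f\in\Sigma$. For $\beta>1$, the number $D=-f_*'(0)$ is positive and does not depend on the choice of $f_*$, and*
$$\limsup_{a\to\infty}\ \sup_{f\in\Sigma}\ a\int_0^1e^{-a(B-f(x))}dx\le1/D .$$

***Proof.*** The class $\Sigma$ is uniformly bounded (Korostelev and Nussbaum 1999, Lemma A.1), and hence compact in $C^m[0,1]$. The function $B_0(L)=\max_{\Sigma(\beta,L)}f(0)$ is concave, unbounded and at least one on $[0,\infty)$. Therefore a supergradient $c_0$ at $L$ is positive, and $B_0(L)-c_0L\ge1$.

Let $f\ge0$ satisfy $[f]\le L$ on an interval of length $l$, with mean value $\bar f$ there. By rescaling, its values at both endpoints are at most
$$\bar f\,B_0(Ll^\beta/\bar f)\le\bar f\,(B_0(L)-c_0L)+c_0Ll^\beta.\tag{18}$$
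The last bound is trivial if $\bar f=0$.

A density has mean value at most one on $[0,x]$ or on $[x,1]$. Hence
$$f(x)\le B_0(L)-c_0L\big(1-\max(x,1-x)^\beta\big).$$
This proves $B_0(L)=B$ and the first assertion. Applied to the two halves of $[0,1]$, (18) also shows that $f(0)$ and $f(1)$ cannot both equal $B$.

Let $\beta>1$. Continue $f_*$ to the left by its Taylor polynomial, and apply (18) on $[x,1]$ for small $|x|$. Equality holds at $x=0$, so the derivatives of the two sides agree there. This gives
$$D=(B-1)(B-c_0L)+\beta c_0L>0 .$$

Finally, take $a_i\to\infty$ and $f_i\in\Sigma$. We may assume that $f_i\to f$ in $C^1$. If $\|f\|_\infty<B$, the integrals are exponentially small. Otherwise, after a reflection, $f$ equals $B$ at zero and nowhere else. For each $\eta\in(0,D)$ and large $i$, we then have $B-f_i(x)\ge(D-\eta)x$ on a fixed neighbourhood of zero, and $B-f_i\ge c$ outside it. The last assertion follows. □
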